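# Reflected Doubly Stochastic Gradient: Non-smooth Risk Minimization with Θ(d/ε) Coordinate Writes

Claude

*Autonomous unpublished manuscript*

## Abstract

To minimize a Lipschitz convex risk to accuracy $\epsilon$, stochastic gradient descent takes $1/\epsilon^2$ steps and overwrites all $d$ coordinates of the model in each. In high dimension, neither mini-batching nor block coordinate updates have reduced the total of $d/\epsilon^2$ writes. We propose a doubly stochastic algorithm that keeps the optimal number of samples and iterations, yet writes only an $\tilde O(\epsilon)$ fraction of the coordinates per iteration. It assumes nothing beyond a stochastic subgradient oracle, and it can be implemented so that the bound covers its auxiliary memory too. A variant makes $O(d/\epsilon)$ writes to the model, and we prove that $\Omega(d/\epsilon)$ are necessary, even with exact subgradients. The saving extends to composite, strongly convex and non-convex problems.

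## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\;F^P(x)=F(x)+P(x),\qquad F(x)=\mathbb E_i f_i(x),\tag{1}$$
where the convex components $f_i$ are available only through subgradients and $P$ is a convex regularizer. Empirical Risk Minimization (ERM) is the case of an index $i$ that is uniform over a data set. In this section the Lipschitz constant and the distance to the optimum are both $1$.

When $d$ is very large, changing the model is expensive. Each new coordinate must be written to memory, sent to every replica, and propagated to derived quantities such as predictions. Two strategies address this cost.

The first is to update less often, using mini-batches. This works for smooth losses but fails for non-smooth ones in high dimension: about $\min\{1/\epsilon^2,\sqrt d\}$ rounds are needed for any polynomial batch size [Nemirovski 1994; Bubeck et al. 2019]. Randomized smoothing therefore saves rounds only when $d$ is polynomial in $1/\epsilon$ [Duchi et al. 2012; Carmon et al. 2023].

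The second is to update fewer coordinates. Doubly stochastic algorithms draw a sample and a coordinate block together [Zhao et al. 2014; Dang and Lan 2015; Yu et al. 2015]. Shen et al. [2017] accelerate this approach with their method ADSG, aiming at fewer memory references. They count Sample Access (S.A.) and Vector Operations (V.O.) separately. However, with $B$ blocks an iteration of ADSG writes $B$ times less, and $B$ times more iterations are needed. Its total V.O. is that of a full-vector method. Its non-smooth guarantees also require linear predictors with explicitly smoothed losses.

This leaves a basic question: can random coordinate updates reduce the *total* number of writes for general non-smooth problems? We show that they can, and we determine by how much.

**Table 1.** Cost of an $\epsilon$-accurate solution for general Lipschitz components. The smoothing methods are charged only $d$ writes per round.

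| Method | Total S.A. | Total writes |
|---|---|---|
| SGD | $O(1/\epsilon^2)$ | $O(d/\epsilon^2)$ |
| Block SGD [Dang and Lan 2015] | $O(B/\epsilon^2)$ | $O(d/\epsilon^2)$ |
| Smoothing [Duchi et al. 2012] | $O(1/\epsilon^2+d^{1/4}/\epsilon)$ | $O(d^{5/4}/\epsilon)$ |
| Smoothing [Carmon et al. 2023] | $\tilde O(1/\epsilon^2+d^{1/3}/\epsilon^{2/3})$ | $\tilde O(d^{4/3}/\epsilon^{2/3})$ |
| **RDSG (Theorems 1 and 3)** | $O(1/\epsilon^2)$ | $O\big((d/\epsilon)\sqrt{\log(1/\epsilon)}\big)$ |
| **With perturbed queries (Theorem 2)** | $O(1/\epsilon^2)$ | $O(d/\epsilon)$ |
| **Lower bound (Theorem 4)** | at most $cd$ | $\Omega(d/\epsilon)$ |

We make four contributions.

1. We give the *Reflected Doubly Stochastic Gradient* algorithm (RDSG). In $T$ iterations it attains the minimax error $O(1/\sqrt T)$ [Nemirovski and Yudin 1983] with $O(d\sqrt{T\log T})$ writes to the model.
2. We implement RDSG so that the same bound holds for all of its memory, with $O(dT)$ partial derivative evaluations.
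3. We remove the logarithm when queries may be randomly perturbed, and we prove a matching lower bound.
4. We treat composite, strongly convex and non-convex problems by reduction. For ERM with a non-separable loss, we turn the saved writes into saved running time.

## 2 Preliminary

### 2.1 Notation & Assumptions

We write $[x]_j$ for a coordinate, $\|\cdot\|$ for the Euclidean or operator norm, $a_+=\max\{a,0\}$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Logarithms are natural.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is convex. The oracle is a Borel map $g$ with $\mathbb E_i\,g(x,i)\in\partial F(x)$ and $\mathbb E_i\|g(x,i)\|^2\le G^2$ for every $x$.

Thus $F$ is $G$-Lipschitz. We are given a starting point $x_0$ with $\|x_0-x_*\|_{L^2}\le R$, where $x_*$ solves (1). A point $x$ is $\epsilon$-accurate if $F^P(x)-F^P(x_*)\le\epsilon$.

### 2.2 Counting Writes

Accelerated coordinate methods, including ADSG, represent the query point as a linear combination of a few stored vectors [Lee and Sidford 2013; Fercoq and Richtárik 2015]. We adopt this convention and also allow arbitrary encodings.

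**Definition 1.** The *model store* consists of vectors $M_1,\dots,M_k\in\mathbb R^d$, initially zero, and a bit string $\beta$, initially empty. The $t$-th oracle call is made at
$$\textstyle\sum_a c_aM_a+\chi_t(\beta).$$
The algorithm chooses the scalars $c_a$ freely at each call. The maps $\chi_t$ may depend on its random seed but not on the objective. A *model write* sets one coordinate of one $M_a$ to any real number, or appends one bit to $\beta$.

Private memory is free in Definition 1, which strengthens the lower bound. For upper bounds we also count *total writes*, that is, writes to all memory other than $O(1)$ scalar registers, as in Blelloch et al. [2016]. RDSG uses $k=3$ and $\chi_t=0$.

### 2.3 Lazy Update Techniques

Online learners can switch rarely by coupling successive perturbed decisions [Kalai and Vempala 2005; Geulen et al. 2010]. This requires losses that do not depend on the perturbation. Against an adaptive adversary, $K$ switches force regret $\Omega(T/\sqrt K)$ [Chen et al. 2020]. Subgradients do depend on the query point, and this is our main difficulty.

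Related costs arise in distributed optimization [Alistarh and Korhonen 2021; Ghadiri et al. 2024]. Philippenko and Dieuleveut [2021] compress the model for smooth objectives. For non-smooth objectives, the guarantees of Sokolov and Richtárik [2024] amount to $O(d/\epsilon^2)$ transmitted coordinates. Scaman et al. [2018] need only $O(1/\epsilon)$ communication rounds, but their workers rewrite local models $O(1/\epsilon^2)$ times.

### 2.4 Reduction

A standard exact penalty removes the regularizer.

**Lemma 1.** Let $P$ be proper, closed and convex. Put $\tilde P(x)=\min_w\{P(w)+2G\|x-w\|\}$, and let $w(x)$ be a minimizer. Then $\tilde P$ is convex and $2G$-Lipschitz, and
$$F^P(w(x))-F^P(x_*)\le (F+\tilde P)(x)-(F+\tilde P)(x_*).$$

*Proof.* Optimality of $x_*$ gives $P(w)\ge P(x_*)-G\|w-x_*\|$, so the minimum is attained. Infimal convolution with $2G\|\cdot\|$ gives the first claim. The inequality follows from $F^P(w(x))\le F(x)+\tilde P(x)$ and $\tilde P\le P$. ∎

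Evaluating $\tilde P$ needs no data. If $w(x)\ne x$, then $w(x)=\mathrm{prox}_{\lambda P}(x)$ for a scalar $\lambda$ with $\|x-w(x)\|=2G\lambda$, and $(x-w(x))/\lambda\in\partial\tilde P(x)$. Otherwise the shortest subgradient of $P$ at $x$ serves. We take $P=0$ from now on, except where stated.

## 3 Methodology

> **Algorithm 1 (RDSG I).** Input: $x_0,\eta,\theta,m,T$.
>
> 1. Draw $s_0\sim N(0,T\theta^2I)$ and $z_1\sim N(0,\theta^2I)$ independently.
> 2. For $t=1,\dots,T$:
>    1. If $m$ divides $t-1$, redraw $u_t\sim N(z_t,\theta^2I)$.
>    2. Set $s_t=s_{t-1}+u_t$ and $y_t=x_0+s_t/(t+1)$.
>    3. Sample $i_t$ and set $g_t=g(y_t,i_t)$.
>    4. Independently for each $j$, set $[u_{t+1}]_j=2[z_t]_j-[u_t]_j$ with probability
>    $$p_{t,j}=1-\exp\Big(-\frac{2\eta}{\theta^2}\big([g_t]_j[u_t-z_t]_j\big)_+\Big).$$
>    Otherwise keep $[u_{t+1}]_j=[u_t]_j$.
>    5. Set $z_{t+1}=z_t-\eta g_t$.
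> 3. Return $y_T$.

**Input.** For $T\ge16$ we set
$$\Lambda=3\log(7T),\qquad \eta=\frac R{G\sqrt T},\qquad \theta=\frac R{\sqrt{d\Lambda}},\qquad m=\big\lceil\sqrt{T/\Lambda}\,\big\rceil.\tag{2}$$
Note that $14\le\Lambda\le T$.

**Main Body.** The iterations form epochs of length $m$. The vector $z_t$ accumulates gradients as in SGD, and $u_t$ is a perturbed copy of it that rarely changes. Gradients are taken at the running average of the $u_t$, as in Nesterov and Shikhman [2015] and Cutkosky [2019].

The vectors $s_t$ and $y_t$ are never stored. With $v_1=s_0$, we have
$$s_t=t\,u_t+v_t,\qquad v_{t+1}=v_t+t\,(u_t-u_{t+1}),\tag{3}$$
where $u_{t+1}$ is taken after any redraw. The model store holds $x_0$, $u_t$ and $v_t$. Each changed coordinate of $u$ costs two writes.

**Reflections.** A coordinate is reflected only when its perturbation points uphill. A lazy online learner would move the distribution of $u$ from center $z_t$ to center $z_t-\eta g_t$. Our step is twice as strong: it is the reflection coupling [Bou-Rabee et al. 2020] from center $z_t+\eta g_t$ to center $z_t-\eta g_t$. The extra half pays for the dependence of $g_t$ on the perturbation. The rule resembles the velocity flips of the Zig-Zag sampler [Bierkens et al. 2019].

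## 4 Convergence Analysis

### 4.1 General Convex Case

**Theorem 1.** Under Assumption 1, Algorithm 1 with the parameters (2) satisfies
$$\mathbb EF(y_T)-F(x_*)\le\frac{4GR}{\sqrt T}.$$
It makes $T$ oracle calls and at most $11d\sqrt{T\Lambda}$ model writes in expectation.

The proof does not use optimality of $x_*$, so the theorem applies to the comparison in Lemma 1.

### 4.2 Proof for General Convex Case

Write $\zeta_t=u_t-z_t$, and let $\varphi$ be the density of $N(0,\theta^2I)$. The first lemma describes the reflection step.

**Lemma 2.** Fix $h\in\mathbb R^d$, and let $\zeta$ have density $\varphi(\cdot-h)$. Independently negate each coordinate with probability $1-\exp(-2([h]_j[\zeta]_j)_+/\theta^2)$. The result has density $\varphi(\cdot+h)$.

*Proof.* It suffices to treat $d=1$. Since $\varphi(\zeta+h)/\varphi(\zeta-h)=e^{-2h\zeta/\theta^2}$, the mass that stays at $\zeta$ is $\min\{\varphi(\zeta-h),\varphi(\zeta+h)\}$. By symmetry of $\varphi$, the mass arriving from $-\zeta$ is $(\varphi(\zeta+h)-\varphi(\zeta-h))_+$. The sum is $\varphi(\zeta+h)$. ∎

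For later use, we prove the next two lemmas in a more general setting. We allow
$$s_t=s_{t-1}+\omega_tu_t,$$
where the $\omega_t$ are fresh independent scalars with $\mathbb E\omega_t^2\le2$, and $y_t$ is any fixed Borel function of $s_t$. Convexity is not used. In Algorithm 1, $\omega_t=1$.

**Lemma 3.** Let $t_0$ be the first iteration of the epoch containing $t$, and define
$$[\bar\zeta_t]_j=|[\zeta_{t_0}]_j|+\eta\sum_{\tau=t_0}^{t-1}|[g_\tau]_j|.$$
Then $|[\zeta_\tau]_j|\le[\bar\zeta_t]_j$ for $t_0\le\tau\le t$, and $\|\bar\zeta_t\|_{L^2}\le2\theta\sqrt d$. Moreover, with $\Gamma=1+\sqrt{T\Lambda}$, for every $k\le T$,
$$\|z_{k+1}\|_{L^2}\le\Gamma\theta\sqrt d,\qquad \|s_k\|_{L^2}\le4T\Gamma\theta\sqrt d.$$

*Proof.* Within an epoch, $[\zeta_{\tau+1}]_j=\pm[\zeta_\tau]_j+\eta[g_\tau]_j$. Also $(m-1)\eta G\le\theta\sqrt d$. These facts give the claims about $\bar\zeta_t$.

Next, $\|z_t\|_{L^2}\le\theta\sqrt d+\eta TG=\Gamma\theta\sqrt d$ for $t\le T+1$. Hence $\|u_t\|_{L^2}\le2\Gamma\theta\sqrt d$ for $t\le T$, and
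$$\|s_k\|_{L^2}\le\theta\sqrt{dT}+2\sqrt2\,T\Gamma\theta\sqrt d\le4T\Gamma\theta\sqrt d.\qquad∎$$

The key lemma shows that the gradients correlate little with the perturbations, although each perturbation is reused many times. Its proof is a change of measure of the kind used by Jarzynski [1997] and Neal [2001].

**Lemma 4.** For every $1\le k\le T$,
$$\sum_{t=1}^k\mathbb E\langle g_t,\zeta_t\rangle\le\frac{\theta^2d\Lambda}{\eta}+\frac{\eta TG^2}2=\frac32GR\sqrt T.$$

*Proof.* Let $X_t=(s_t,z_{t+1},\zeta_{t+1})$ be the state after iteration $t$, before any redraw. In $X_0$, take the last component to be an independent draw from $\varphi$. Define
$$\mathrm d\nu=\mathrm ds\,\mathrm dz\,\varphi(\zeta)\,\mathrm d\zeta,\qquad
\ell_t=\log\frac{\varphi(\zeta_t-\eta g_t)}{\varphi(\zeta_t)}=\frac{\eta}{\theta^2}\langle g_t,\zeta_t\rangle-\frac{\eta^2}{2\theta^2}\|g_t\|^2.$$

We claim that one iteration, weighted by $e^{\ell_t}$, preserves the measure $\nu$. That is, for every Borel $\psi\ge0$,
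$$\int\mathbb E\big[e^{\ell_t}\psi(X_t)\,\big|\,X_{t-1}=X\big]\,\nu(\mathrm dX)=\int\psi\,\mathrm d\nu.\tag{4}$$
Fix $i_t$ and $\omega_t$, and consider the steps in order.

1. Redrawing $\zeta$ from $\varphi$ preserves $\nu$.
2. For fixed $(z,\zeta)$, the map $s\mapsto s+\omega_t(z+\zeta)$ is a translation, so it preserves $\nu$. The vector $h=\eta g_t$ is now a function of the new $s$ alone.
3. For fixed $(s,z)$, the weight changes the density of $\zeta$ to $\varphi(\cdot-h)$. By Lemma 2, the reflections change it to $\varphi(\cdot+h)$. The new perturbation $\zeta_{t+1}$ is the reflected vector plus $h$, so it has density $\varphi$.
4. For fixed $s$, the map $z\mapsto z-h$ is a translation, so it preserves $\nu$.

Tonelli's theorem gives (4).

Let $p$ be the density of $(s_0,z_1)$. It is positive everywhere, and $X_0$ has law $p\,\mathrm d\nu$. Applying (4) $k$ times shows that, for any probability density $q$ on $\mathbb R^{2d}$,
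$$\mathbb E\left[e^{\ell_1+\dots+\ell_k}\,\frac{q(s_k,z_{k+1})}{p(s_0,z_1)}\right]=\int q\,\mathrm d\nu=1.$$

Choose $q$ to be the density of $N(0,16T^2\Gamma^2\theta^2I)\otimes N(0,\Gamma^2\theta^2I)$. The quadratic terms of $-\log p(s_0,z_1)$ have expectation $d$. By Lemma 3, those of $-\log q(s_k,z_{k+1})$ have expectation at most $d$. Jensen's inequality therefore gives
$$\sum_{t\le k}\mathbb E\ell_t\le\mathbb E\log\frac{p(s_0,z_1)}{q(s_k,z_{k+1})}\le d\log(4\sqrt T\,\Gamma^2)\le d\log(16T^{3/2}\Lambda)\le d\Lambda.$$
The last step uses $\log(16T^{3/2})\le\Lambda/2$ and $\log\Lambda\le\Lambda/2$. Multiplying by $\theta^2/\eta$ and using $\mathbb E\|g_t\|^2\le G^2$ proves the lemma. ∎

*Proof of Theorem 1.* Let $w$ be a vector independent of the run. Expand $\|z_{t+1}-w\|^2$, sum over $t$, and add Lemma 4. Since $\mathbb E\|z_1-w\|^2=\mathbb E\|w\|^2+R^2/\Lambda$, we obtain
$$\sum_{t=1}^k\mathbb E\langle g_t,u_t-w\rangle\le\frac{\mathbb E\|w\|^2-\mathbb E\|z_{k+1}-w\|^2}{2\eta}+\Big(2+\frac1{2\Lambda}\Big)GR\sqrt T.\tag{5}$$

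Take $w=x_*-x_0$, $y_0=x_0+s_0$ and $\bar g_t=\mathbb E_i\,g(y_t,i)$. By convexity,
$$(t+1)F(y_t)-tF(y_{t-1})-F(x_*)\le\langle\bar g_t,\,t(y_t-y_{t-1})+y_t-x_*\rangle=\langle\bar g_t,u_t-w\rangle.$$
The sample $i_t$ is independent of $(y_t,u_t,w)$, so $\bar g_t$ may be replaced by $g_t$ in expectation. Also $\mathbb EF(y_0)-F(x_*)\le GR(1+\sqrt{T/\Lambda})$. Summing over $t$ and applying (5),
$$(T+1)\big(\mathbb EF(y_T)-F(x_*)\big)\le GR\sqrt T\Big(\frac1{\sqrt T}+\frac1{\sqrt\Lambda}+\frac52+\frac1{2\Lambda}\Big)\le4GR\sqrt T.$$

For the writes, Lemma 3 gives
$$\mathbb E\sum_jp_{t,j}\le\frac{2\eta}{\theta^2}\|g_t\|_{L^2}\|\zeta_t\|_{L^2}\le4d\sqrt{\Lambda/T}.$$
Thus reflections change at most $4d\sqrt{T\Lambda}$ coordinates in expectation. Redraws change at most $d(\sqrt{T\Lambda}+1)$. Each change costs two writes by (3), and initialization costs $2d$. ∎

### 4.3 Solving Other Problems via Reduction

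**Corollary 1.** For any proper closed convex $P$ and $\epsilon\le GR$, Problem (1) can be solved to expected error $\epsilon$ with $O(G^2R^2/\epsilon^2)$ samples and $\tilde O(dGR/\epsilon)$ expected model writes.

*Proof.* Apply Theorem 1 to $F+\tilde P$, with $3G$ in place of $G$, and use Lemma 1. ∎

**Corollary 2.** If $P$ is $\mu$-strongly convex and $\epsilon\le G^2/\mu$, then $O(G^2/(\mu\epsilon))$ samples and $\tilde O(dG/\sqrt{\mu\epsilon})$ expected model writes suffice.

*Proof.* We use the standard restart scheme. The minimizer of $P$ has error at most $\epsilon_0=G^2/(2\mu)$. Put $\epsilon_k=2^{-k}\epsilon_0$. A point with expected error $\epsilon_{k-1}$ has mean squared distance at most $4\epsilon_k/\mu$ from $x_*$. Corollary 1 reduces its error to $\epsilon_k$ in $T_k=O(G^2/(\mu\epsilon_k))$ iterations. Both $\sum_kT_k$ and $\sum_k\sqrt{T_k}$ are geometric sums. ∎

Lemma 4 does not use convexity, so it also fits the online-to-non-convex conversion of Cutkosky et al. [2023]. We use the exponential scaling of Zhang and Cutkosky [2024]. Call $x$ *$(\delta,\epsilon)$-stationary* if some convex combination of gradients at points within distance $\delta$ of $x$ has norm at most $\epsilon$.

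**Corollary 3.** Let $F$ be differentiable, possibly non-convex, with an unbiased gradient oracle whose second moment is at most $G^2$. Suppose $F(x_0)-\inf F\le\Delta$, $\epsilon\le G$ and $\delta\epsilon\le\Delta$. A $(\delta,\epsilon)$-stationary point can be found with probability at least $1/2$ using $O(\Delta G^2/(\delta\epsilon^3))$ samples and $\tilde O(d\Delta G/(\delta\epsilon^2))$ expected model writes.

*Proof.* A round starting at $a$ runs Algorithm 1 with $\omega_t\sim\mathrm{Exp}(1)$ and $y_t=a+s_t/T$. The representation (3) holds with $\omega_1+\dots+\omega_t$ in place of $t$, so the write count is unchanged.

Integration by parts in $\omega_t$ gives $T\,\mathbb E[F(y_t)-F(y_{t-1})]=\mathbb E\langle g_t,u_t\rangle$. Also $T\,\mathbb E[F(y_0)-F(a)]\le GR\sqrt{T/\Lambda}$. Hence (5) with $w=0$ yields
$$\mathbb E\|z_{k+1}\|^2\le6R^2+2\eta T\,\mathbb E[F(a)-F(y_k)].$$
Start the next round at $y_k$, with $k$ uniform in $\{1,\dots,T\}$. Run $\lceil\Delta\sqrt T/(GR)\rceil$ rounds. The function values telescope, so a uniformly random round satisfies $\frac1T\sum_k\mathbb E\|z_{k+1}\|^2\le8R^2$.

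In this round, the triangle inequality and Lemma 3 give
$$\Big\|\max_t\|y_t-a\|\Big\|_{L^2}\le\frac1T\Big(\|s_0\|_{L^2}+\sqrt2\sum_t\|u_t\|_{L^2}\Big)=O(R).$$
With the convex weights $\lambda_t=2(T-t+1)/(T(T+1))$, we have
$$\sum_t\lambda_tg_t=\frac{2}{\eta T(T+1)}\sum_{k=1}^T(z_1-z_{k+1}),$$
whose $L^2$ norm is $O(G/\sqrt T)$. The martingale sum $\sum_t\lambda_t(g_t-\nabla F(y_t))$ obeys the same bound. Choose $R=\delta/C$ and $T=\lceil C^2G^2/\epsilon^2\rceil$ for a large constant $C$. By Markov's inequality, the starting point of this round is $(\delta,\epsilon)$-stationary with probability at least $1/2$. ∎

### 4.4 Removing the Logarithm

Definition 1 permits a random offset generated from the seed. With such offsets, a second algorithm attains the optimal order exactly. It uses randomized smoothing [Duchi et al. 2012], but only to control curvature along single coordinates.

**Theorem 2.** Under Assumption 1, expected error $11GR/\sqrt T$ is attainable with $T$ oracle calls and $O(d\sqrt T)$ expected model writes.

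*Proof.* Let $\eta=R/(G\sqrt T)$ and $\sigma=R/\sqrt{2dT}$. Let $Z,Z_1,Z_2,\dots$ be independent vectors with i.i.d. coordinates of density $e^{-|x|}/2$. Start from $z=u=y_0=x_0$. Iteration $t$ is as follows.

1. Put $e=z-u$ and $p_j=\min\{1,\;t^{-1/2}+|[e]_j|/(\sigma t)\}$. Independently, set $[\xi]_j=[e]_j/p_j$ with probability $p_j$, and $[\xi]_j=0$ otherwise.
2. Put $y_t=\frac{t-1}ty_{t-1}+\frac1t(u+\xi)$ and $g_t=g(y_t+\sigma Z_t,i_t)$. Set $z\leftarrow z-\eta g_t$.
3. With probability $q_j=\min\{1,\;t^{-1/2}(1+16\eta|[g_t]_j|/\sigma)\}$, replace both $[z]_j$ and $[u]_j$ by their midpoint.

*Writes.* Store $ty_t$ as $tu+v$. Each successful coin then costs at most two model writes. Step 3 gives
$$\mathbb E\|e_{t+1}\|_1\le(1-t^{-1/2})\big(\mathbb E\|e_t\|_1+\eta G\sqrt d\big),$$
where $e_t$ is the value of $e$ in iteration $t$. By induction, $\mathbb E\|e_t\|_1\le\eta G\sqrt{dt}$. Since $\eta G\sqrt d/\sigma=\sqrt2\,d$, we obtain $\mathbb E\sum_j(p_j+q_j)=O(d/\sqrt t)$. This sums to $O(d\sqrt T)$.

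*Accuracy.* Let $H(x)=\mathbb EF(x+\sigma Z)$ and $\bar g(x)=\mathbb E\,g(x+\sigma Z,i)\in\partial H(x)$. Then $F\le H\le F+GR/\sqrt T$. By convexity,
$$\mathbb E\big[tH(y_t)-(t-1)H(y_{t-1})-H(x_*)\big]\le\mathbb E\langle g_t,z-x_*\rangle+\mathbb E\langle g_t,\xi-e\rangle,\tag{6}$$
where $z$ is taken before its update.

Let $\Psi_t=(\|z-x_*\|^2+\|u-x_*\|^2)/(2\eta)$ at the start of iteration $t$. A midpoint step lowers this potential by
$$\frac{([e]_j-\eta[g_t]_j)^2}{4\eta}\ge\frac{[e]_j^2}{8\eta}-\frac{\eta[g_t]_j^2}4.$$
Consequently,
$$\mathbb E\langle g_t,z-x_*\rangle\le\mathbb E\Big[\Psi_t-\Psi_{t+1}-\sum_j\frac{q_j[e]_j^2}{8\eta}\Big]+\frac34\eta G^2.\tag{7}$$

Now fix $j$ with $p_j<1$. Condition on the past and on the other coins of step 1. The point $y_t$ takes two values $y^0,y^1$, according to whether coin $j$ fails or succeeds. They differ only in coordinate $j$, by an amount $\delta$ with $|\delta|\le\min\{\sigma,|[e]_j|/\sqrt t\}$. The likelihood ratio of $y^1+\sigma Z$ to $y^0+\sigma Z$ lies between $e^{-|\delta|/\sigma}$ and $e^{|\delta|/\sigma}$. Therefore
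$$\big|[\bar g(y^1)-\bar g(y^0)]_j\big|\le\frac{2|\delta|}{\sigma}\,\mathbb E\big|[g(y^0+\sigma Z,i)]_j\big|.$$
Since $y_t=y^0$ with probability $1-p_j$,
$$\mathbb E\,[g_t]_j[\xi-e]_j=(1-p_j)[e]_j\,[\bar g(y^1)-\bar g(y^0)]_j\le\mathbb E\Big[2\big|[g_t]_j[e]_j\big|\min\Big\{1,\frac{|[e]_j|}{\sigma\sqrt t}\Big\}\Big].$$
The last integrand is at most $q_j[e]_j^2/(8\eta)+8\eta[g_t]_j^2$. This follows from the definition of $q_j$ if $q_j<1$, and from Young's inequality if $q_j=1$. Coordinates with $p_j=1$ have $[\xi-e]_j=0$.

Insert these bounds and (7) into (6), and sum over $t$. We get $T(\mathbb EH(y_T)-H(x_*))\le R^2/\eta+9\eta TG^2=10GR\sqrt T$. Adding the smoothing error completes the proof. ∎

## 5 Efficient Implementation

### 5.1 Avoiding the Dense Accumulator

RDSG I rarely writes to the model, but it updates all of $z$ in every iteration. We now recompute coordinates of $z$ on demand.

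We use the partial gradient accounting of doubly stochastic methods. One *evaluation* returns $[g(y,i)]_j$ and reads $y$ from its stored representation. Samples may be revisited, and their indices $i_t$ are on a read-only random tape.

For each $j$ we store two things. The first is a list of the changes to $([u]_j,[v]_j)$ during the current epoch, with their times. By (3), these lists represent every query point of the epoch. The second is an *anchor* $(t_j,[z_{t_j}]_j)$, which determines
$$[z_t]_j=[z_{t_j}]_j-\eta\sum_{\tau=t_j}^{t-1}[g_\tau]_j.\tag{8}$$
Computing (8) takes up to $m$ evaluations, so we precede it by a cheap randomized test.

> **Algorithm 2 (RDSG II).** At the start of an epoch, compute (8), redraw $u$, and update $v$. Write fresh lists and anchors, and then discard the old ones. In iteration $t$, do the following independently for each $j$. Here $\gamma_\tau=\eta|[g_\tau]_j|/\theta$.
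>
> 1. Compute $a=|[u_t]_j-[z_{t_j}]_j|/\theta$ and $b=2m\gamma_t^2+a^2/m$.
> 2. For $t-m\le\tau<t$, define $\pi_\tau=\min\{1,\;2b+m\gamma_\tau^2\,\mathbf 1[\tau\ge t_j]\}$. Draw one such $\tau$ uniformly, and *fire* with probability $\pi_\tau$.
> 3. If the test fires, compute (8), $p_{t,j}$ and $\hat p=\frac1m\sum_\tau\pi_\tau$. Reflect with probability $p_{t,j}/\hat p$, recording the change with time $t+1$. Move the anchor to time $t+1$.

**Theorem 3.** The iterates represented by RDSG II have the same joint law as those of RDSG I. In expectation, RDSG II makes $O(dT)$ evaluations and $O(d\sqrt{T\log T})$ *total* writes, and it uses $O(d)$ memory in each epoch.

*Proof.* The test fires with probability $\hat p$, so for the first claim it suffices to show $\hat p\ge p_{t,j}$.

Coordinate $j$ of $u$ has not changed since time $t_j$. Hence $|[\zeta_t]_j|/\theta\le a+\sum_\tau\gamma_\tau$, where the sum is over the fewer than $m$ indices $t_j\le\tau<t$. It follows that
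$$p_{t,j}\le2\gamma_t\Big(a+\sum_\tau\gamma_\tau\Big)\le b+\sum_\tau\gamma_\tau^2.$$
The test did not fire at any of these $\tau$, so $4m\gamma_\tau^2<1$. If $b\ge1/2$, then $\hat p=1$. Otherwise $\pi_\tau\ge b+m\gamma_\tau^2\mathbf 1[\tau\ge t_j]$ for every $\tau$, and averaging gives $\hat p\ge p_{t,j}$.

For the cost, we have $\hat p\le4m\gamma_t^2+2a^2/m+\sum_\tau\gamma_\tau^2$. By (2), each $\tau$ satisfies $\mathbb E\sum_j\gamma_\tau^2\le d\Lambda/T\le4d/m^2$. By Lemma 3, $a\le[\bar\zeta_t]_j/\theta$, so $\mathbb E\sum_ja^2\le4d$. Thus at most $28d/m$ tests fire per iteration in expectation.

A test costs two evaluations and no writes. A firing costs $O(m)$ evaluations and $O(1)$ writes. The start of an epoch costs $O(dm)$ evaluations and $O(d)$ writes. Since $T/m\le\sqrt{T\Lambda}$, the bounds follow. ∎

### 5.2 Overall Computational Complexity

RDSG II matches SGD, up to constants, in samples, iterations and partial derivative evaluations. It writes $\sqrt{T/\log T}$ times less. This alone does not imply a shorter running time, because a partial derivative may cost as much as a full gradient. There is a gain in time when the costly step is to apply a linear map to the model.

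**Corollary 4.** Let $A\in\mathbb R^{n\times d}$ have rows $a_i$ with $\|a_i\|\le1$. Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz in $\ell_\infty$, with subgradients computable in time $T_\phi$. For $\epsilon\le GR/2$, one can minimize $\phi(Ax)$ over $\|x\|\le R$ to expected error $\epsilon$ in expected time
$$O\Big(nd\,\frac{GR}{\epsilon}\sqrt{\log\frac{GR}{\epsilon}}+(n+d+T_\phi)\frac{G^2R^2}{\epsilon^2}\Big).$$

*Proof.* Run RDSG I on $\phi(Ax)+2G(\|x\|-R)_+$ from $x_0=0$, and project the output onto the ball, as in Lemma 1. Maintain $Au$ and $Av$ at cost $O(n)$ per model write. Then $Ay_t$ is available in time $O(n)$.

A vector $\lambda\in\partial\phi(Ay_t)$ has $\|\lambda\|_1\le G$. Sample $i$ with probability proportional to $|[\lambda]_i|$. Then $\|\lambda\|_1\operatorname{sign}([\lambda]_i)\,a_i$ is an unbiased subgradient of $\phi(A\,\cdot)$ with norm at most $G$. The remaining work per iteration is $O(d)$. Apply Theorem 1. ∎

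The subgradient method needs $O(G^2R^2/\epsilon^2)$ passes over $A$. Corollary 4 obtains the $1/\epsilon$ pass count of Nesterov's [2005] smoothing, up to the logarithm. It needs neither a smoothed loss nor a separable one.

## 6 Lower Bound

**Theorem 4.** There is a universal $c>0$ with the following property. Suppose $1/c\le GR/\epsilon\le cd$. Consider a randomized algorithm as in Definition 1, with $k\le cd$ stored vectors, at most $cd$ oracle calls and at most $c\,dGR/\epsilon$ model writes. There is a convex $G$-Lipschitz function, with a minimizer of norm at most $R$, on which its output is $\epsilon$-accurate with probability at most $1/4$. This holds even if the oracle returns exact values and subgradients, and the output need not be in the store.

Conversely, stop the method of Theorem 2 when it exceeds four times its bound on the expected writes. By Markov's inequality, it is $\epsilon$-accurate with probability at least $1/2$ for some $T=O(G^2R^2/\epsilon^2)$. So when $d\ge C(GR/\epsilon)^2$, the optimal number of model writes among algorithms with at most $cd$ calls is $\Theta(dGR/\epsilon)$.

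We use a standard fact [Davidson and Szarek 2001]. If $X$ is an $n_1\times n_2$ matrix with i.i.d. $N(0,1)$ entries, then for $\lambda\ge0$,
$$\mathbb E\|X\|\le\sqrt{n_1}+\sqrt{n_2},\qquad\Pr\big[\|X\|>\sqrt{n_1}+\sqrt{n_2}+\lambda\big]\le e^{-\lambda^2/2}.\tag{9}$$

*Proof of Theorem 4.* We choose a small constant $c_1$ below, and then take $c\le c_1$ sufficiently small. Note that $d\ge1/c^2$.

**The instance.** Put $\gamma^2=9\epsilon/(GR)$ and $h=\lceil\gamma^2d\rceil$. Let $A\in\mathbb R^{(d-h)\times d}$ have i.i.d. $N(0,1/d)$ entries, and define
$$F(x)=\max\big\{\|Ax\|-\gamma[x]_1,\;-\gamma^2/2\big\}.$$
Call $A$ *good* if $\|A\|\le3$ and the projection of the basis vector $e_1$ onto $\ker A$ has norm at least $\gamma/2$. The squared norm of this projection has law $\mathrm{Beta}(h/2,(d-h)/2)$. Its mean is at least $\gamma^2$, and its relative variance is at most $2/h$. Since $h\ge9/c$, Chebyshev's inequality and (9) show that $A$ is good with probability at least $0.98$.

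For good $A$, the function $F$ is $4$-Lipschitz and attains $-\gamma^2/2$ at a unit vector. After the rescaling $\frac{GR}4F(x/R)$, every point of nonnegative value has error greater than $\epsilon$.

It suffices to show, for each fixed seed, that with probability at least $3/4$ the matrix is good and the output $\hat x$ has $F(\hat x)\ge0$. Averaging over seeds then yields the required instance. Assume exactly $T=\lfloor cd\rfloor$ calls, and regard $\hat x$ as call $T+1$.

**Exposing the matrix.** We reveal $A$ adaptively, as is usual for matrix-vector lower bounds [Simchowitz et al. 2018]. Orthonormalize the query points to obtain $q_1,q_2,\dots$. If a query is already in the span, use instead the first of $e_1,\dots,e_{T+1}$ that is not. Let $\Pi_t$ be the projection onto $\operatorname{span}(q_1,\dots,q_t)$.

At call $t$, reveal $Aq_t$. Write its component orthogonal to $l_1,\dots,l_{t-1}$ as $a_tl_t$, with $a_t>0$ and $\|l_t\|=1$. Then reveal $A^\top l_t$. Let $\mathcal F_t$ denote the information revealed so far. It determines $Ax$ and $A^\top Ax$ on the range of $\Pi_t$, and hence the oracle's answers.

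Given $\mathcal F_{t-1}$, the restriction of $A$ to the orthogonal complements of the earlier $q$'s and $l$'s has independent $N(0,1/d)$ entries. Therefore
$$d\,a_t^2\sim\chi^2_{d-h-t+1},\qquad A^\top l_t=a_tq_t+w_t,\qquad w_t=(I-\Pi_t)\xi_t,$$
where $\xi_t\sim N(0,I/d)$ is independent of $\mathcal F_{t-1}$ and $a_t$. The component $\Pi_t\xi_t$ is auxiliary randomness.

**A certificate.** Starting from $r_0=e_1$, define
$$b_t=\langle r_{t-1},q_t\rangle,\qquad r_t=r_{t-1}-\frac{b_t}{a_t}A^\top l_t=r_{t-1}-b_tq_t-\frac{b_t}{a_t}w_t.\tag{10}$$
By induction, $\Pi_tr_t=0$. In particular $r_{T+1}\perp\hat x$, so
$$[\hat x]_1=\Big\langle\sum_t\frac{b_t}{a_t}\,l_t,\;A\hat x\Big\rangle.$$
Each $d\,a_t^2$ has at least $d/2$ degrees of freedom. By the chi-square tail bound, all $a_t\ge1/2$ with probability at least $0.98$. On this event, $F(\hat x)\ge0$ follows from
$$\sum_{t=1}^{T+1}b_t^2\le N:=\frac1{4\gamma^2}.\tag{11}$$
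It remains to prove (11).

**The residual stays bounded.** The number $b_t$ is $\mathcal F_{t-1}$-measurable. We have $\mathbb E a_t^{-2}=d/(d-h-t-1)$ and $\mathbb E\|w_t\|^2=(d-t)/d$. Thus
$$\mathbb E\big[\|r_t\|^2\mid\mathcal F_{t-1}\big]-\|r_{t-1}\|^2=\frac{h+1}{d-h-t-1}\,b_t^2\in[0,\,4\gamma^2b_t^2].$$
Let $t_*$ be the largest $t\le T+1$ with $\sum_{\tau\le t}b_\tau^2\le N$. It is a stopping time because $b_t$ is predictable. The stopped process $\|r_t\|^2$ is a nonnegative submartingale with mean at most $1+4\gamma^2N=2$. By Doob's inequality, with probability at least $0.9$,
$$\max_{t\le t_*}\|r_t\|^2\le20.\tag{12}$$

**Few writes cannot follow the new directions.** Put $K=\lfloor c_1d\rfloor$. We claim that, with probability at least $0.96$,
$$\big\|\Pi_t\,[w_{s+1},\dots,w_t]\big\|\le\tfrac14\tag{13}$$
for all $s<t\le T$ such that at most $K$ writes occur between calls $s+1$ and $t$.

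Fix $s$. The store at call $s+1$ is $\mathcal F_s$-measurable. The range of $\Pi_t$ lies in a subspace $E$ spanned by:

- $q_1,\dots,q_s$, the vectors $e_1,\dots,e_{T+1}$, and the $k$ vectors stored at call $s+1$;
- $K$ basis vectors that cover the coordinates written afterwards;
- the vectors $\chi_\tau(\beta_\tau)$ for $s<\tau\le T$, where the strings $\beta_\tau$ successively extend the stored string by at most $K$ bits in total.

We have $\dim E\le2T+1+k+K\le5c_1d$. The subspace is specified by the coordinates, the appended bits, and the nondecreasing lengths of the strings. So it belongs to an $\mathcal F_s$-measurable family of size at most
$$\binom dK\,2^K\,2^{K+T}\le\exp\big((c_1\log(e/c_1)+3c_1)\,d\big).$$

The matrix $\Xi=[\xi_{s+1},\dots,\xi_T]$ is independent of this family. By (9), its projection onto any one member has norm at most $\sqrt{5c_1}+\sqrt{c_1}+\frac1{16}$, except with probability $e^{-d/512}$. Choose $c_1$ small and take a union bound over the family and over $s$. All these norms are then at most $1/8$ with probability at least $0.98$.

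We still have to replace $\xi_\tau$ by $w_\tau$. In the basis $(q_i)$, the matrix $[\Pi_\tau\xi_\tau]_{\tau\le T}$ is upper triangular. Its entries on and above the diagonal are i.i.d. $N(0,1/d)$, because $q_1,\dots,q_\tau$ are determined before $\xi_\tau$. Fill in the other entries with independent Gaussians. Jensen's inequality and (9) bound the expected norm of the triangular matrix by $2\sqrt{T/d}$. For small $c$, this norm is at most $1/8$ with probability at least $0.98$. This proves (13).

**Conclusion.** All the events above hold together with probability at least $0.82$. Assume that they do. For a pair $(s,t)$ as in (13), sum (10) and apply $\Pi_t$:
$$\sum_{s<\tau\le t}b_\tau q_\tau=\Pi_tr_s-\Pi_t\sum_{s<\tau\le t}\frac{b_\tau}{a_\tau}w_\tau.$$
By (13) and $a_\tau\ge1/2$, the last term has at most half the norm of the left side. Hence
$$\sum_{s<\tau\le t}b_\tau^2\le4\|r_s\|^2.\tag{14}$$
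By the definition of $b_t$, inequality (14) also holds for any single call.

Let $W$ be the number of writes. Partition the calls greedily into consecutive groups, with at most $K$ writes between the first and last call of each group. Give the output its own group. There are at most $W/K+2$ groups.

Suppose $t_*\le T$. Every group that meets $\{1,\dots,t_*+1\}$ begins with a call $s+1$ for some $s\le t_*$. By (12) and (14),
$$N<\sum_{t\le t_*+1}b_t^2\le80\,(W/K+2).$$
But $N=GR/(36\epsilon)$, $W/K\le2cGR/(c_1\epsilon)$ and $GR/\epsilon\ge1/c$. For small $c$ this is a contradiction. So $t_*=T+1$, which is (11). ∎

## 7 Conclusion

In high dimension, non-smooth stochastic convex optimization needs $\Theta(1/\epsilon^2)$ samples but only $\Theta(d/\epsilon)$ model writes. RDSG attains the first bound exactly and the second up to $\sqrt{\log(1/\epsilon)}$, even when all of its memory is charged.

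Two questions remain. Like accelerated coordinate methods, RDSG represents its query point by several stored vectors, and we do not know whether a single sparsely updated vector suffices. Our lower bound also does not cover algorithms that make more than $cd$ oracle calls.

## References

- D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021. arXiv:2010.08222.
- J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
- G. Blelloch, J. Fineman, P. Gibbons, Y. Gu and J. Shun. Efficient algorithms with asymmetric read and write costs. ESA, 2016.
- N. Bou-Rabee, A. Eberle and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 2020.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
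- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020. arXiv:1910.10873.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- C. Dang and G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM J. Optim.*, 2015.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
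- O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024. arXiv:2403.19146.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.
- R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
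- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*, 2015.
- C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- Z. Shen, H. Qian, T. Mu and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. IJCAI, 2017. arXiv:2304.11665.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
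- I. Sokolov and P. Richtárik. MARINA-P: superior performance in non-smooth federated optimization with adaptive stepsizes. Preprint, 2024.
- A. W. Yu, Q. Lin and T. Yang. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390, 2015.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
- T. Zhao, M. Yu, Y. Wang, R. Arora and H. Liu. Accelerated mini-batch randomized block coordinate descent method. NeurIPS, 2014.
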